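\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\Map}{\operatorname{Map}_*}

\begin{document}
\title[The space of scaling functions]
{Low-pass filters, Cohen's condition, and the homotopy type of the
space of scaling functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 42C40; Secondary 55P15, 37C25}

\begin{abstract}
A low-pass filter for an $n\times n$ integer dilation matrix $A$ amounts to a
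map from $\T^n$ to a sphere, and it produces an orthonormal scaling function
only if it satisfies Cohen's condition. We ask how much topology is hidden in
that condition, and we answer by computing, for every $A$, the weak homotopy
type of the space of Schwartz scaling functions. It is the product of the
space of all low-pass filters with one explicit factor for each non-zero
periodic orbit of $A^T$ on $\T^n$. It follows that two dilation matrices have
weakly equivalent spaces of scaling functions exactly when they have the same
characteristic polynomial. We also obtain the higher homotopy groups of the
corresponding spaces of wavelets, among them the space of all dyadic Schwartz
wavelets on the line.
\end{abstract}

\maketitle

Let $A$ be an $n\times n$ integer dilation matrix, and let $q=|\det A|$. A
low-pass filter for $A$ can be viewed as a based map from $\T^n$ to the sphere
$S^{2q-1}$, and a family of high-pass filters for it as a lift of this map to
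the unitary group. Packer and Rieffel \cite{PR} showed that the existence of
continuous high-pass filters is therefore a topological matter: they always
exist when $n<2q-1$, but need not exist when $n=5$ and $q=3$. Their
definition of a low-pass filter contains one further requirement, Cohen's
condition \cite{Co}, which is what makes the filter produce an orthonormal
scaling function. They set this requirement aside, and after that the matrix
$A$ enters their arguments only through the lattice $A\Z^n$.

In this paper we ask what happens to the topology when Cohen's condition is
put back. Does the space of scaling functions have the same shape as the
space of filters? If not, how much does it remember about $A$?

The closest earlier results concern connectedness, for dilation by $2$ on the
line. Bonami, Durand and Weiss \cite{BDW} proved that the smooth filters
satisfying Cohen's condition form a connected manifold. Garrig\'os \cite{Ga}
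extended this to filters in Sobolev classes, and showed that the components
of the space of localized wavelets are labelled by an integer, the homotopy
degree. In the much coarser $L^2$ topology the set of all multiresolution
wavelets is connected \cite{Wu}. When Cohen's condition is ignored, the
description of filter banks by loop groups is well known \cite{HP},
\cite{BJ}. We know of no earlier computation of a higher homotopy group of a
space of smooth scaling functions or wavelets, even on the line.

Our main theorem, proved in Section 4, is that the space of Schwartz scaling
functions for $A$ is weakly homotopy equivalent to
$$
\Map(\T^n,S^{2q-1})\;\times\;
\prod_{C}\,\bigl(S^{2q-3}\times\Omega S^{2q-1}\bigr)^{*|C|}.
$$
The first factor is the space of filters studied in \cite{PR}. In the second,
$C$ runs over {\bf all} the non-zero periodic orbits of $A^T$ on $\T^n$, and
the exponent denotes the join of $|C|$ copies. Thus Cohen's condition has no
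effect on path components, but it changes the homotopy groups in infinitely
many degrees.

The first factor depends only on $n$ and $q$. The whole product knows a great
deal more. We show in Section 5 that the ranks of its homotopy groups
determine the {\bf eigenvalues} of $A$, and that the eigenvalues in turn
determine its weak homotopy type. In Section 6 we bring in the high-pass
filters, and find that the obstruction of Packer and Rieffel and the topology
coming from Cohen's condition are independent of each other. As a sample of
the results there, each component of the space of all dyadic Schwartz
wavelets on $\R$ has
$$
\pi_2\cong\Z,\qquad \pi_3\cong\Z\oplus\Z/2,\qquad
\pi_4\cong\Z^2\oplus(\Z/2)^2 .
$$

Periodic orbits have been part of the subject since Cohen \cite{Co} showed
that a trigonometric polynomial filter in one variable violates his condition
exactly when it has modulus $1$ on such an orbit. Lawton \cite{La} showed
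that among these filters failure is exceptional. For smooth filters, or in
several variables, Cohen's condition can also fail because of infinite
compact invariant sets; see \cite{CR}, \cite{CCR}, \cite{LW}. We do not try
to classify these sets. We show instead, in Section 3, that every
finite-dimensional family of filters can be moved off all of them at once.
The other analytic point is that the scaling function of a smooth filter is
usually far from smooth. In Section 2 we deal with this by deforming all the
filters which satisfy Cohen's condition, simultaneously, into filters whose
scaling functions are band-limited. Section 1 fixes the notation.

All of our functions are complex-valued. We do not treat the corresponding
questions for real-valued or for compactly supported scaling functions.

\section{Spaces of filters, cycles, and Cohen's condition}

Throughout, $A$ is an integer matrix whose eigenvalues all have modulus
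greater than $1$, and
$$
B=A^T,\qquad q=|\det A|,\qquad d=2q-2 .
$$
We fix a norm on $\R^n$ and a number $\lambda<1$ such that
$|B^{-1}\xi|\le\lambda|\xi|$. In particular $\bigcap_jB^j\Z^n=\{0\}$. We
write $[\xi]$ for the class of $\xi$ in $\T^n=\R^n/\Z^n$, and regard
functions on $\T^n$ as periodic functions on $\R^n$. The matrix $B$ defines a
$q$-fold covering of $\T^n$ by itself, whose kernel we call $F$. As in
\cite{PR} we use the inner product
$$
\langle f,g\rangle(x)=\sum_{w\in F}f(x+w)\bar g(x+w).
$$
Spaces of smooth functions carry the $C^\infty$ topology, and spaces of
Schwartz functions carry the Schwartz topology.

\begin{definition}
A {\bf low-pass filter} is a function $h\in C^\infty(\T^n)$ with $h(0)=1$ and
$\langle h,h\rangle=1$. The space of low-pass filters is denoted by $\cL$.
\end{definition}

Thus $\cL$ lies in the affine space $\cE$ of smooth functions which equal $1$
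at $0$ and vanish on the rest of $F$. On the open subset of $\cE$ where
$\langle f,f\rangle>0$ everywhere, the formula
$\nu(f)=\langle f,f\rangle^{-1/2}f$ defines a continuous retraction onto
$\cL$ which does not change zero sets.

\begin{lemma}\label{product}
For $\gamma\in C^\infty(\T^n)$ with $\gamma(0)=1$, set
$\Phi_\gamma(\xi)=\prod_{j\ge1}\gamma(B^{-j}\xi)$. This product vanishes only
where one of its factors does. The map $\gamma\mapsto\Phi_\gamma$ is
continuous into $C^\infty(\R^n)$, and every derivative of $\Phi_\gamma$ has
polynomial growth, locally uniformly in $\gamma$.
\end{lemma}

\begin{proof}
The $j$-th factor is $1+O(\min(1,\lambda^j|\xi|))$, and each of its
derivatives of positive order is $O(\lambda^j)$, locally uniformly in
$\gamma$. This gives absolute convergence, and convergence with all
derivatives on compact sets. Since
$\sum_j\min(1,\lambda^j|\xi|)=O(\log(2+|\xi|))$, all subproducts are bounded
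by a single power of $2+|\xi|$. Leibniz's rule then bounds the derivatives.
\end{proof}

Let $h\in\cL$. In the spirit of \cite{CR}, we call a sequence
$x=y_0,y_1,y_2,\dots$ in $\T^n$ an {\bf $h$-chain} from $x$ if $By_j=y_{j-1}$
and $h(y_j)\ne0$ for all $j\ge1$. Since $\langle h,h\rangle=1$, every finite
sequence of this kind can be continued for ever. Notice that
$\Phi_h(\xi)\neq0$ exactly when $([B^{-j}\xi])_{j\ge0}$ is an $h$-chain.

\begin{definition}
A filter $h\in\cL$ satisfies {\bf Cohen's condition} if for each $x\in\T^n$
there is a $\xi$ with $[\xi]=x$ and $\Phi_h(\xi)\ne0$. The space of such
filters is denoted by $\cC$.
\end{definition}

By compactness this agrees with the usual formulation. It depends only on
the zero set of $h$. We measure it by the function
\begin{equation}\label{V}
V_h(x)=\max_{[\xi]=x}\ \frac{|\Phi_h(\xi)|}{1+|\xi|}.
\end{equation}
Because $|\Phi_h|\le1$, this is jointly continuous in $h$ and $x$, has values
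in $[0,1]$, and equals $1$ exactly when $x=0$. Cohen's condition says that
$V_h$ has no zeros. So $\cC$ is open in $\cL$.

By a {\bf cycle} we mean a periodic orbit $C\ne\{0\}$ of $B$ on $\T^n$. Let
$c_p$ be the number of cycles of length $p$. Counting the fixed points of
$B^p$ gives
\begin{equation}\label{count}
1+\sum_{m\mid p}m\,c_m=|\det(A^p-I)| .
\end{equation}
A periodic point $x$ has exactly one periodic preimage under $B$, which we
denote by $x^-$. We call a cycle $C$ {\bf extreme} for $h$ if $|h|=1$ on $C$,
or equivalently, if $h$ vanishes at the $(q-1)|C|$ points of
$B^{-1}C\setminus C$. In that case an $h$-chain starting in $C$ stays in $C$,
and so cannot tend to $0$. Hence filters in $\cC$ have no extreme cycles.

\begin{definition}
A {\bf Schwartz scaling function} is a Schwartz function $\phi$ on $\R^n$
with $\int\phi=1$, whose integer translates are orthonormal and have
$\phi(A^{-1}\cdot)$ in their closed span. The space of these functions is
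denoted by $\cS$, or by $\cS_A$.
\end{definition}

With $\hat\phi(\xi)=\int\phi(t)e^{-2\pi it\cdot\xi}dt$, the last two
requirements say that $\sum_{l\in\Z^n}|\hat\phi(\xi+l)|^2=1$ and that
$\hat\phi(B\xi)=h(\xi)\hat\phi(\xi)$ for a periodic function $h$. We write
$h=\iota(\phi)$. The next lemma is standard.

\begin{lemma}\label{iota}
The map $\iota$ is a continuous injection of $\cS$ into $\cC$, and
$\hat\phi=\Phi_{\iota(\phi)}$. Its image consists of the $h\in\cC$ for which
$\Phi_h$ is a Schwartz function.
\end{lemma}

\begin{proof}
For $\phi\in\cS$ we have
\begin{equation}\label{recover}
h(\xi)=\sum_l\hat\phi(B(\xi+l))\,\overline{\hat\phi(\xi+l)},
\end{equation}
so $h$ is smooth and depends continuously on $\phi$. Clearly $h(0)=1$ and
$\hat\phi=\Phi_h$. The function $\sigma(x)=\sum_{[\xi]=x}|\Phi_h(\xi)|^2$
satisfies
$$
\sigma(x)=\sum_{By=x}|h(y)|^2\sigma(y).
$$
Since $\sigma=1$, we get $h\in\cL$, and then $h\in\cC$.

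Conversely, let $h\in\cC$ with $\Phi_h$ a Schwartz function, so that $\sigma$
is continuous. By the last identity, if $\sigma$ takes its maximum or its
minimum at $x$, it takes the same value along every $h$-chain from $x$. One
of these chains tends to $0$, so $\sigma$ is constant. If $l\in\Z^n$ is not
$0$, then some $[B^{-j}l]$ lies in $F\setminus\{0\}$, and so $\Phi_h(l)=0$.
Thus $\sigma=\sigma(0)=1$.
\end{proof}

\section{Cohen's condition and band-limited scaling functions}

We show here that, up to homotopy, it costs nothing to require that scaling
functions be smooth. The idea is that the function $V_h$ tells us which
branches of $B^{-1}$ lead towards $0$, and that we can switch off the filter
on all the other branches.

\begin{theorem}\label{smooth}
The map $\iota:\cS\to\cC$ is a homotopy equivalence. It has a homotopy
inverse all of whose values have compactly supported Fourier transform.
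\end{theorem}

\begin{proof}
For $h\in\cC$ set
$$
O_h=\{y\in\T^n: V_h(y)>V_h(By)\}\cup\{0\}.
$$
Note that $O_h\cap F=\{0\}$. Let $x\neq0$, let $\xi$ attain the maximum in
\eqref{V}, and put $y=[B^{-1}\xi]$. Then $h(y)\neq0$. Also $y\in O_h$, since
$|\Phi_h(B^{-1}\xi)|\ge|\Phi_h(\xi)|>0$ and $|B^{-1}\xi|<|\xi|$. So every
coset of $F$ contains a point of $O_h$ at which $h\neq0$.

The set $\{(h,y):y\in O_h\}$ is open in $\cC\times\T^n$. This needs checking
only at the points $(h_0,0)$. For $h$ near $h_0$ and $\eta$ near $0$, the
maximum defining $V_h([\eta])$ is attained at $\eta$, because that term is
close to $1$ and the others are bounded away from $1$. By the previous
paragraph $[B^{-1}\eta]\in O_h$, as needed.

Let us call a smooth function $g:\T^n\to[0,1]$ a {\em cut-off} for $h$ if
$g(0)=1$, the support of $g$ lies in $O_h$, and $\langle gh,gh\rangle>0$
everywhere. By the first paragraph and compactness, each $h\in\cC$ has a
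cut-off. By the second paragraph, it is also a cut-off for all nearby
filters. The cut-offs for a given $h$ form a convex set. As $\cC$ is
metrizable, we can choose a locally finite partition of unity $\{\rho_i\}$ on
$\cC$, and functions $g_i$ such that $g_i$ is a cut-off for every $h$ in the
support of $\rho_i$. For $0\le s\le1$ put
$$
g_{s,h}=1-s+s\sum_i\rho_i(h)g_i,\qquad R_sh=\nu(g_{s,h}h).
$$
Then $R$ is a continuous map from $[0,1]\times\cC$ to $\cL$, and $R_0h=h$.
For $s<1$ the filter $R_sh$ has the same zeros as $h$, and so lies in $\cC$.

To study $R_1$, fix $h_0\in\cC$. For all $h$ near $h_0$ the filter $R_1h$ is
supported in a single compact set $E\subset O_{h_0}$. Choose $\delta>0$ so
that the set $\Delta=\{[\eta]:|\eta|<\delta\}$ satisfies
$(\Delta+w)\cap E=\emptyset$ for $w\in F\setminus\{0\}$. There is an
$\varepsilon>0$ such that $V_{h_0}(y)\ge V_{h_0}(By)+\varepsilon$ on the
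compact set $E\setminus\Delta$.

Now let $(y_j)$ be any $R_1h$-chain. Since $0\le V_{h_0}\le1$, there is a
$j\le1+1/\varepsilon$ with $y_j\in\Delta$, say $y_j=[\eta]$ with
$|\eta|<\delta$. The only preimage of $[\eta]$ which can lie in $E$ is
$[B^{-1}\eta]$, and this again lies in $\Delta$. Hence the whole chain is
$([B^{-i}\xi])_{i\ge0}$, where $\xi=B^j\eta$. Moreover the chain determines
$\xi$, because $\bigcap_iB^i\Z^n=\{0\}$.

We draw two conclusions. Since a chain starts from every point, $R_1h\in\cC$.
And $\Phi_{R_1h}$ vanishes outside a bounded set which is the same for all
$h$ near $h_0$. By Lemmas \ref{product} and \ref{iota} we therefore have
$R_1=\iota\circ r$ for a continuous map $r:\cC\to\cS$ with band-limited
values. Thus $\iota\circ r$ is homotopic to the identity.

Finally, let $\phi\in\cS$ and $h=\iota(\phi)$. We have $R_sh=\gamma h$, where
$$
\gamma=\langle g_{s,h}h,\,g_{s,h}h\rangle^{-1/2}g_{s,h}
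$$
is smooth, equals $1$ at $0$, and depends continuously on $(s,\phi)$. So
$\Phi_{R_sh}=\Phi_\gamma\hat\phi$. By Lemma \ref{product} this is a Schwartz
function which depends continuously on $(s,\phi)$. By Lemma \ref{iota} it
defines a homotopy in $\cS$ from the identity to $r\circ\iota$.
\end{proof}

The last homotopy never enlarges the support of $\hat\phi$. So the
band-limited elements of $\cS$ form a space of the same homotopy type as
$\cS$. For earlier constructions of such functions in the plane see
\cite{BS}.

\section{When families of filters can be made to satisfy Cohen's condition}

We first show that a filter which violates Cohen's condition without having
an extreme cycle must have a great many zeros. By the {\em backward orbit} of
$x\in\T^n$ we mean the set of $y$ with $B^jy=x$ for some $j\ge1$.

\begin{lemma}\label{zeros}
Suppose that $h\in\cL$ has no extreme cycle, and has only finitely many zeros
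in each backward orbit. Then $h\in\cC$.
\end{lemma}

\begin{proof}
The zero set $Z$ of $V_h$ is closed and does not contain $0$. Suppose that
$x\in Z$, and let $R$ be the set of all points on $h$-chains from $x$. The
identity $\Phi_h(B\eta)=h(\eta)\Phi_h(\eta)$ shows that $R\subset Z$. The
points of $B^{-1}R\setminus R$ are zeros of $h$ in the backward orbit of $x$,
so there are finitely many of them.

If $R$ is infinite, it has an accumulation point $[\xi]$. As $B$ is a local
homeomorphism, $[B^{-1}\xi]$ is an accumulation point of $B^{-1}R$, and
therefore of $R$. Repeating this, we find that $[B^{-j}\xi]\in Z$ for all
$j$. This gives $0\in Z$, which is false.

So $R$ is finite. An $h$-chain from a point $y\in R$ must then repeat a
value, and hence $y$ is periodic. Since all points of $R$ are periodic, $h$
vanishes at every preimage of $y$ other than $y^-$. Thus $|h(y^-)|=1$ and
$y^-\in R$. It follows that the cycle through $x$ is extreme, contrary to
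hypothesis. So $Z$ is empty.
\end{proof}

For $N\ge0$ let $\cL_N$ be the set of $h\in\cL$ which have no extreme cycle
of length at most $N$. It is open in $\cL$ and contains $\cC$. We write $D^k$
for the closed $k$-dimensional disk.

\begin{theorem}\label{generic}
Let $0\le k<(N+1)d$. Every continuous map
$(D^k,\partial D^k)\to(\cL_N,\cC)$ can be deformed through such maps, by an
arbitrarily small homotopy, to a map into $\cC$. Consequently $\cC$ is dense
in $\cL$, and the inclusion $\cC\to\cL_N$ is bijective on $\pi_k$, at every
base point, for $k\le(N+1)d-2$.
\end{theorem}

\begin{proof}
Let $\mathcal F$ be the space of smooth functions $f$ on $D^k\times\T^n$ such
that $f_t=f(t,\cdot)$ lies in $\cE$ for each $t$. It is a closed affine
subspace of a Fr\'echet space, so Baire's theorem applies to it.

We use the following observation. Let $K$ be either a point or a small closed
ball in $\T^n$. Let $\alpha_1,\dots,\alpha_M:K\to\T^n$ be smooth maps whose
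images are disjoint from each other and from $F$, and suppose that
$2M>k+\dim K$. Then the $f\in\mathcal F$ for which the map
\begin{equation}\label{avoid}
D^k\times K\to\mathbb C^M,\qquad
(t,z)\mapsto\bigl(f_t(\alpha_1(z)),\dots,f_t(\alpha_M(z))\bigr)
\end{equation}
omits the value $0$ form a dense open set. Openness is clear. For density,
choose smooth functions $\beta_i$ which equal $1$ on $\alpha_i(K)$ and vanish
on the other images and on $F$. The image of \eqref{avoid} has measure zero,
so there are arbitrarily small vectors $(b_i)$ outside it, and then
$f-\sum b_i\beta_i$ has the required property.

We apply this to two countable collections of data.

\smallskip
(a) For each cycle $C$ with $|C|>N$, we let $K$ be a point, and let the
$\alpha_i$ list the points of $B^{-1}C\setminus C$. Here $2M=|C|d>k$.

\smallskip
(b) We fix $M>(k+n)/2$. We take all $M$-tuples of maps
$\alpha_i(z)=B^{a_i}z+s_i$, with integers $a_i\ge0$ and
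$s_i\in\mathbb Q^n/\Z^n$, and all small balls $K$ of rational center and
radius for which the disjointness hypothesis holds.

\smallskip
Let $f$ lie in all the resulting dense open sets. By (a), no $f_t$ vanishes
on the whole of $B^{-1}C\setminus C$ when $|C|>N$. We claim that each $f_t$
has only finitely many zeros in each backward orbit. If not, it has $M$
distinct zeros $y_i\notin F$ with $B^{j_i}y_i=x$ for some $x$. Let
$j=\max j_i$, and choose $z$ with $B^jz=x$. Then $y_i=B^{j-j_i}z+s_i$, where
$s_i$ lies in the kernel of $B^{j_i}$ and so is rational. As the $y_i$ are
distinct and not in $F$, the point $z$ lies in one of the balls allowed in
(b) for these maps. This is a contradiction. By Lemma \ref{zeros} we conclude
that if $\nu(f_t)$ is defined and lies in $\cL_N$, then it lies in $\cC$.

Now let $t\mapsto h_t$ be the given map. The sets $\nu^{-1}(\cL_N)$ and
$\nu^{-1}(\cC)$ are open in $\cE$. So by compactness there are $m$ and
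$\varepsilon>0$ such that the $C^m$-ball in $\cE$ of radius $\varepsilon$
about $h_t$ lies in $\nu^{-1}(\cL_N)$ for all $t$, and in $\nu^{-1}(\cC)$ for
$t\in\partial D^k$. The $f\in\mathcal F$ with
$\|f_t-h_t\|_{C^m}<\varepsilon$ for all $t$ form an open set, and a smooth
partition of unity on $D^k$ shows that it is not empty. By Baire's theorem it
contains an $f$ as in the previous paragraph. Then $\nu((1-s)h_t+sf_t)$ is
the desired homotopy. Density is the case $k=N=0$.
\end{proof}

\section{The homotopy type of the space of scaling functions}

We write $\Omega$ for the based loop space, $\Sigma$ for suspension, and
$\Map$ for the space of continuous based maps. Set
$$
X=S^{2q-3}\times\Omega S^{2q-1},\qquad
J_p=X*\cdots*X\quad\text{(the join of $p$ copies)}.
$$
These spaces are easy to describe.

\begin{lemma}\label{wedge}
The space $J_p$ is $(pd-2)$-connected. For $p\ge2$ it is homotopy equivalent
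to a wedge of spheres, in which the number of $k$-spheres is the coefficient
of $t^k$ in
$$
t^{\,pd-1}\Bigl(\frac{1+t}{1-t^d}\Bigr)^p .
$$
\end{lemma}

\begin{proof}
The case $p=1$ is clear. We use James's splitting
$\Sigma\Omega S^{d+1}\simeq\bigvee_{j\ge1}S^{jd+1}$, and the splitting
$\Sigma(Y\times Z)\simeq\Sigma Y\vee\Sigma Z\vee\Sigma(Y\wedge Z)$; see
sections 4.I and 4.J of \cite{Ha}. They show that $\Sigma X$ is a wedge of
spheres. By induction so is the suspension of each smash power
$X^{\wedge p}$, and hence so is $J_p\simeq\Sigma^{p-1}X^{\wedge p}$. The
spheres are counted by homology, and the reduced Poincar\'e series of $X$ is
$t^{d-1}(1+t)/(1-t^d)$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
For each cycle $C$ there is a space $J(C)$, homotopy equivalent to $J_{|C|}$,
and there is a weak homotopy equivalence
$$
\Theta:\cS\longrightarrow\cL\times\prod_CJ(C)
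$$
whose first component is $\iota$. Consequently $\cS$ has the weak homotopy
type of
$$
\Map(\T^n,S^{2q-1})\times\prod_{p\ge1}(J_p)^{c_p},
$$
where the numbers $c_p$ are given by \eqref{count}.
\end{theorem}

\begin{proof}
We begin with the usual polyphase description of $\cL$. Let $l_1,\dots,l_q$
represent the cosets of $A\Z^n$ in $\Z^n$, and put
$$
e(y)=q^{-1/2}\bigl(e^{-2\pi il_1\cdot y},\dots,e^{-2\pi il_q\cdot y}\bigr).
$$
For each $x$ the vectors $e(y)$ with $By=x$ form an orthonormal basis of
$\mathbb C^q$. Every $h\in C^\infty(\T^n)$ can be written uniquely as
\begin{equation}\label{poly}
h(y)=\bigl(v(By),e(y)\bigr)_{\mathbb C^q}
\end{equation}
with $v:\T^n\to\mathbb C^q$ smooth. Let $S$ be the unit sphere of
$\mathbb C^q$, with base point $e(0)$. Then \eqref{poly} identifies $\cL$
with the space of smooth based maps $v:\T^n\to S$. By smoothing, its
inclusion into $\Map(\T^n,S)$ is a weak equivalence.

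For $x$ in a cycle, let $Y_x$ be the complement in $S$ of the circle of
multiples of $e(x^-)$. It deformation retracts onto the unit sphere of
$e(x^-)^\perp$, which is a copy of $S^{2q-3}$. By \eqref{poly}, a cycle $C$
fails to be extreme exactly when $v(x)\in Y_x$ for at least one $x\in C$.

Let $P$ be the contractible space of continuous paths $\omega:[0,1]\to S$
which start at the base point. We define
$$
J(C)=\{(\omega_x)\in P^C:\ \omega_x(1)\in Y_x
\text{ for at least one }x\in C\}.
$$
For each $x$ in a cycle, fix a path $\tau_x$ in $\T^n$ from $0$ to $x$. The
formula $v\mapsto(v,(v\circ\tau_x)_x)$ then defines continuous maps
$$
\theta:\cC\to\cL\times\prod_CJ(C),\qquad
\theta_N:\cL_N\to\cL\times\prod_{|C|\le N}J(C).
$$
We set $\Theta=\theta\circ\iota$.

We first identify $J(C)$, by the argument which is used for the homotopy
fiber of a fat wedge (compare \cite{Po}). Let
$Q_x=\{\omega\in P:\omega(1)\in Y_x\}$. The path fibration $P\to S$ is
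fiber-homotopically trivial over the complement of a point, and hence over
$Y_x$. So $Q_x\simeq Y_x\times\Omega S\simeq X$. Now suppose that $U_1$ and
$U_2$ are open subsets of contractible metrizable spaces $P_1$ and $P_2$. By
propositions 4G.1 and 4G.2 of \cite{Ha}, the union
$(U_1\times P_2)\cup(P_1\times U_2)$ is homotopy equivalent to the double
mapping cylinder of the projections $U_1\leftarrow U_1\times U_2\to U_2$.
This is the join $U_1*U_2$. By induction, $J(C)$ is homotopy equivalent to
the join of the spaces $Q_x$ for $x\in C$, and so to $J_{|C|}$.

Next we show that $\theta_N$ is a homotopy equivalence. Let $\Lambda$ be the
union of the cycles of length at most $N$, a finite set not containing $0$.
Evaluation on $\Lambda$ is a locally trivial map $\cL\to S^\Lambda$. To see
this, for nearby unit vectors $a,b$ let $T(a,b)$ be the unitary part of the
polar decomposition of $ba^*+(I-bb^*)(I-aa^*)$. It is smooth in $(a,b)$, it
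carries $a$ to $b$, and $T(a,a)=I$. Choose real bump functions $\beta_x$ for
$x\in\Lambda$, with disjoint supports not containing $0$ and with
$\beta_x(x)=1$. Multiplication by $\exp(\sum_x\beta_x\log T(a_x,b_x))$ then
identifies the fiber over $(a_x)$ with the fiber over any nearby $(b_x)$.

So we have two fibrations over $S^\Lambda$. One is $\cL$. The other is
$\cL\times P^\Lambda$, with the map which takes the end-points of the paths.
The map $v\mapsto(v,(v\circ\tau_x)_x)$ from the first to the second commutes
with the projections. It is a homotopy equivalence, because $P$ is
contractible. By a theorem of Dold, a map of Hurewicz fibrations over a
common base which is a homotopy equivalence is a fiber homotopy equivalence
(section 7.5 of \cite{Ma}). It therefore remains a homotopy equivalence over
any subset of the base. We take the subset of those $(a_x)$ such that each
cycle in $\Lambda$ contains an $x$ with $a_x\in Y_x$. Over this subset our
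map is exactly $\theta_N$.

Finally, given $k\ge0$, choose $N$ with $k\le(N+1)d-2$. By Theorem
\ref{generic} the inclusion $\cC\to\cL_N$ is bijective on $\pi_k$. By Lemma
\ref{wedge}, so is the projection which forgets the factors $J(C)$ with
$|C|>N$. Since $\theta$ followed by this projection is the restriction of
$\theta_N$, it follows that $\theta$ is bijective on $\pi_k$, at every base
point. Theorem \ref{smooth} now shows that $\Theta$ is a weak equivalence.
\end{proof}

Let us look at the case $n=1$, $A=2$. Here $c_1=0$, $c_2=1$, $c_3=2$,
$c_4=3$, so that $\cS$ is weakly equivalent to
$$
\Omega S^3\times J_2\times(J_3)^2\times(J_4)^3\times\cdots .
$$
The space $J_2$ is a wedge of one $3$-sphere, two $4$-spheres, three
$5$-spheres, and so on. It belongs to the cycle $\{1/3,2/3\}$, and its
$3$-sphere is detected by the map $\phi\mapsto(h(1/6),h(5/6))$ from $\cS$ to
$\mathbb C^2\setminus\{0\}$. The space $J_3$ begins with a single $5$-sphere.
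So $\cS$ is simply connected, and from the known homotopy groups of spheres
we obtain
\begin{equation}\label{groups}
\begin{aligned}
\pi_2&\cong\Z, & \pi_3&\cong\Z\oplus\Z/2,\\
\pi_4&\cong\Z^2\oplus(\Z/2)^2,\qquad &
\pi_5&\cong\Z^5\oplus(\Z/2)^3\oplus\Z/12 .
\end{aligned}
\end{equation}
For $A=-2$ the space $\cL$ is unchanged, but now $c_1=2$, and so
$\pi_1(\cS)\cong\Z^2$.

\section{When two dilations have equivalent spaces of scaling functions}

Let $r_k(A)$ be the dimension of $\pi_k(\cS_A)\otimes\mathbb Q$, for $k\ge2$.
We will see in a moment that it does not depend on the base point.

\begin{theorem}\label{rigid}
Let $A$ and $A'$ be integer dilation matrices, not assumed to be of the same
size. The following are equivalent.
\begin{enumerate}
\item[(i)] $A$ and $A'$ have the same characteristic polynomial.
\item[(ii)] $\cS_A$ and $\cS_{A'}$ have the same weak homotopy type.
\item[(iii)] $r_k(A)=r_k(A')$ for all $k\ge2$.
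\end{enumerate}
\end{theorem}

\begin{proof}
We first compute $r_k=r_k(A)$. By Serre's finiteness theorem, the homotopy
fiber of the fundamental class $S^{d+1}\to K(\Z,d+1)$ has finite homotopy
groups. By induction over the cells of $\T^n$, so do the homotopy fibers of
the induced map of mapping spaces. Hence, at any base point,
$$
\pi_k(\Map(\T^n,S^{d+1}))\otimes\mathbb Q\cong
\tilde H^{d+1-k}(\T^n;\mathbb Q).
$$
The homotopy groups of $J_1=X$ have rank $1$ in degrees $d-1$ and $d$, and
are otherwise finite. So Theorem \ref{main} and Lemma \ref{wedge} give, for
$k\ge2$,
$$
r_k=\begin{cases}
\binom{n}{d+1-k}, & k\le d-2,\\[3pt]
\binom{n}{d+1-k}+c_1, & k=d-1\text{ or }k=d,\\[3pt]
\sum_{p\ge2}c_p\operatorname{rank}\pi_k(J_p), & k>d .
\end{cases}
$$
This is independent of the base point, so (ii) implies (iii). The
characteristic polynomial determines $n$, $q$ and every $c_p$, so (i) implies
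(ii). Assume now that (iii) holds.

We claim that $d$ is the least $k\ge2$ for which $r_k\ne0$ and $r_{k+1}=0$,
with $d=2$ if there is no such $k$. We always have $r_d\ge n>0$. If $d\ge4$,
then $r_{d+1}=0$ by Lemma \ref{wedge}, while for $k<d$ the formula shows that
$r_k\neq0$ implies $r_{k+1}\ne0$. If $d=2$ and $c_2=0$, then $r_3=0$. If
$d=2$ and $c_2>0$, then no $r_k$ vanishes, because $J_2$ contains spheres of
every dimension from $3$ on. This proves the claim, and shows that $A$ and
$A'$ have the same $q$.

For $p\ge2$ we have $pd-1>d$, and Lemma \ref{wedge} gives
$$
r_{pd-1}=c_p+\sum_{2\le m<p}c_m\operatorname{rank}\pi_{pd-1}(J_m).
$$
By induction $A$ and $A'$ have the same $c_p$ for all $p\ge2$. Let $\mu_i$
and $\mu_i'$ be the eigenvalues of $A^{-1}$ and $(A')^{-1}$, listed with
multiplicity. They lie in the open unit disk, and the non-real ones occur in
conjugate pairs. So $|\det(A^p-I)|=q^p\prod_i(1-\mu_i^p)$, and \eqref{count}
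gives
$$
q^p\prod_i(1-\mu_i^p)-q^p\prod_i\bigl(1-(\mu_i')^p\bigr)=c_1-c_1'
\qquad(p\ge1).
$$
Both sides are finite linear combinations of sequences $z^p$ with $z\ne0$.
These sequences are linearly independent, so the identity holds also for
$p=0$, where it says that $c_1=c_1'$. Thus
$\prod(1-\mu_i^p)=\prod(1-(\mu_i')^p)$ for all $p\ge1$.

What remains is an easy case of the problem of recovering a polynomial from
its cyclic resultants, for which see \cite{Hi}. Cancel the eigenvalues which
the two lists have in common. If any are left, let $\rho<1$ be their largest
modulus. Expanding the remaining products, we find that
$$
\sum_{|\mu_i|=\rho}(\mu_i/\rho)^p-\sum_{|\mu'_i|=\rho}(\mu'_i/\rho)^p
\longrightarrow0\qquad(p\to\infty).
$$
But the Ces\`aro means of the squared modulus of this sequence tend to the
sum of the squares of the multiplicities involved, which is positive. So
nothing is left, and (i) holds.
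\end{proof}

For example, consider the two familiar quincunx matrices
$$
\begin{pmatrix}1&-1\\1&1\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$
They determine the same sublattice of $\Z^2$, and so have exactly the same
low-pass and high-pass filters. But $c_2=2$ for the first and $c_2=0$ for the
second. So $\pi_3(\cS)$ has rank $2$ in the first case and rank $0$ in the
second.

\section{High-pass filters and spaces of wavelets}

Let $\cU$ be the space of smooth filter banks, that is, of tuples
$(h_0,\dots,h_{q-1})$ with $h_0\in\cL$ and
$\langle h_i,h_j\rangle=\delta_{ij}$. By \eqref{poly} these correspond to the
smooth maps $\T^n\to U(q)$ whose first column at $0$ is $e(0)$. So $\cU$ is
weakly equivalent to $U(q-1)\times\Map(\T^n,U(q))$. Unitarity also gives
$\sum_i|h_i|^2=1$.

Let $\cW$ be the space of tuples $(\phi,\psi_1,\dots,\psi_{q-1})$ of Schwartz
functions in which $\phi\in\cS$ and the $\psi_i$ are orthonormal wavelets for
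the multiresolution analysis of $\phi$. This means that
$\hat\psi_i(B\xi)=h_i(\xi)\hat\phi(\xi)$ for a filter bank with
$h_0=\iota(\phi)$. The analogue of \eqref{recover} shows that the $h_i$ are
automatically smooth, and depend continuously on the tuple.

\begin{theorem}\label{systems}
The space $\cW$ has the weak homotopy type of
$$
U(q-1)\times\Map(\T^n,U(q))\times\prod_{p\ge1}(J_p)^{c_p}.
$$
\end{theorem}

\begin{proof}
The map $\cU\to\cL$ is locally trivial, with possibly empty fibers, since
multiplication by $T(v(x),v'(x))$ identifies the fiber over $v$ with the
fiber over any nearby $v'$. By the remarks above, $\cW$ is the pull-back of
$\cU$ along $\iota$. So, with $J=\prod_CJ(C)$, it is also the pull-back of
the fibration $\cU\times J\to\cL\times J$ along the weak equivalence
$\Theta$. Comparing the exact homotopy sequences, we see that
$\cW\to\cU\times J$ is a weak equivalence.
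\end{proof}

In this picture the example of \cite{PR} is a component of $\cL$ over which
$\cU$ is empty. Theorem \ref{generic} shows that the example can be perturbed
so as to satisfy Cohen's condition, as Packer and Rieffel expected. The
factor $J$ is the same over every component, whether or not high-pass filters
exist there.

We now forget the scaling function. Let $\cM$ be the space of the families
$\Psi=(\psi_1,\dots,\psi_{q-1})$ which occur in elements of $\cW$, with the
Schwartz topology. The device by which we recover $\phi$ from $\Psi$ goes
back to Lemari\'e-Rieusset \cite{Le} and Auscher \cite{Au}.

\begin{theorem}\label{wavelets}
The map $\cW\to\cM$ induces isomorphisms on $\pi_k$ for $k\ge2$. When $n=1$
and $A=2$, the space $\cM$ consists of all the orthonormal wavelets in the
Schwartz class, and at every base point
$$
\pi_k(\cM)\cong\pi_{k+1}(S^3)\oplus\bigoplus_{p\ge2}\pi_k(J_p)^{c_p}
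\qquad(k\ge2).
$$
\end{theorem}

\begin{proof}
For $(\phi,\Psi)\in\cW$ and $l\in\Z^n$ put
$G_l(\xi)=\hat\phi(\xi)\overline{\hat\phi(\xi+l)}$. Because
$\sum_{i\ge1}|h_i|^2=1-|h_0|^2$, the following sums telescope:
\begin{align}
G_l(\xi)&=\sum_i\sum_{j\ge1}\hat\psi_i(B^j\xi)\,
\overline{\hat\psi_i(B^j(\xi+l))}\qquad\text{for }(\xi,l)\ne(0,0),
\label{far}\\
G_0(\xi)&=1-\sum_i\sum_{j\ge0}|\hat\psi_i(B^{-j}\xi)|^2 .\label{near}
\end{align}
So $G$ depends only on $\Psi$. A derivative of order $m$ of the $j$-th term
of \eqref{far} is $O(\|B\|^{jm}\lambda^{jM}(|\xi|+|l|)^{-M})$ for every $M$.
Since $\hat\psi_i(0)=0$, the $j$-th term of \eqref{near} and its derivatives
are $O(\lambda^j)$ on bounded sets. These estimates are locally uniform in
$\Psi$. Using the second near $(0,0)$ and the first elsewhere, we see that
$G$ depends continuously on $\Psi$ as a Schwartz function on
$\R^n\times\Z^n$. Set
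$$
(\Pi_\Psi f)(\xi)=\sum_lG_l(\xi)f(\xi+l)
=\hat\phi(\xi)\sum_lf(\xi+l)\overline{\hat\phi(\xi+l)}.
$$

Let $\mathcal G$ be the group of smooth functions $u$ on $\T^n$ with $|u|=1$
and $u(0)=1$. It acts freely on $\cW$ by replacing $\hat\phi$ by $u\hat\phi$.
If $(\phi',\Psi)$ also lies in $\cW$, then $\hat\phi'=\Pi_\Psi\hat\phi'$. So
$\hat\phi'=u\hat\phi$, where
$u=\sum_l\hat\phi'(\cdot+l)\overline{\hat\phi(\cdot+l)}$ lies in $\mathcal G$
and depends continuously on the pair. Thus the orbits are the fibers of
$\cW\to\cM$. Given $(\phi^0,\Psi^0)\in\cW$, put $f=\Pi_\Psi\hat\phi^0$ for
$\Psi\in\cM$ near $\Psi^0$. Then $(\sum_l|f(\cdot+l)|^2)^{-1/2}f$ is the
Fourier transform of a scaling function for $\Psi$, and it depends
continuously on $\Psi$. So there are local sections, and $\cW\to\cM$ is a
principal $\mathcal G$-bundle. Taking logarithms shows that the components of
$\mathcal G$ are contractible, and the first assertion follows.

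Now let $\psi$ be any dyadic Schwartz wavelet on $\R$. A theorem of Auscher
\cite{Au}, in the form given as theorem 2.6 of \cite{BR}, says that an
orthonormal wavelet whose Fourier transform is continuous and
$O(|\xi|^{-1/2-\varepsilon})$ comes from a multiresolution analysis. Let
$\phi\in L^2(\R)$ be a scaling function for it. As $j\to\infty$ we have
$\hat\phi(2^j\xi)\to0$ and $|\hat\phi(2^{-j}\xi)|\to1$ almost everywhere. So
\eqref{far} and \eqref{near} hold almost everywhere, and in particular
$\hat\psi(0)=0$. The estimates above then show that $G$ agrees almost
everywhere with a Schwartz function, for which $G_0(0)=1$. We use this
version of $G$.

The matrices $(G_{m-l}(\xi+l))_{l,m}$ depend smoothly on $\xi$. They are
rank-one projections on $\ell^2(\Z)$ for almost every $\xi$, and hence for
every $\xi$. Replacing $\xi$ by $\xi+1$ conjugates them by the shift, so
their ranges form a smooth complex line bundle over $\T$. This bundle is
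trivial. A smooth unit section of it has the form $(f(\xi+l))_l$, where $f$
is bounded together with all its derivatives, and is almost everywhere a
periodic unimodular multiple of $\hat\phi$. The equation $f=\Pi_\psi f$ shows
that $f$ is a Schwartz function. As $|f(0)|^2=G_0(0)=1$, we may assume that
$f(0)=1$. So $\psi$ has a Schwartz scaling function, and $\psi\in\cM$.

The formula for $\pi_k(\cM)$ now follows from Theorem \ref{systems}, since
$\pi_k(U(1)\times\Omega U(2))\cong\pi_{k+1}(S^3)$ for $k\ge2$.
\end{proof}

In particular, the groups listed in \eqref{groups} are also the homotopy
groups, in degrees $2$ to $5$, of each component of the space of dyadic
Schwartz wavelets on the line.

\end{document}
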